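# A Short Route from the Buffer Bound to the Deviation Bound in Compressed-Momentum Error Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moayedikia (2026a) bounds three quantities in compressed-momentum error feedback independently of dimension and rank: the buffer, the accumulated leakage, and the deviation between true and virtual iterates. We prove all three by one comparison, one summation and one induction. The comparison is Moayedikia's own proof of the buffer bound, which that paper designates its main result. We do not shorten that step, and we show that its key inequality is itself a special case of the bound. The rest becomes simpler and sharper. Without orthogonality, an accumulator estimate or a condition on the step sizes, we obtain $\|\Delta_t\|\le\sum_{s\le t}\eta_s\|G_s\|$ in every norm and for every feedback decay $\gamma\in[0,1]$. The constant $1$ is optimal.

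## 1 Introduction

Error feedback stores what a compressor removes and offers it to the compressor again. For a scheme that compresses its momentum by projection onto a cone, Moayedikia (2026a), cited below as [M], proves that the stored error satisfies

$$\|E_t\|\le(1-\beta)\|G_t\|+\gamma\|E_{t-1}\|.$$

A convergence argument also needs the deviation $\Delta_t$ between the true iterate and a virtual SGD iterate. In [M] this is bounded by $\Gamma_t=\sum_{s\le t}\eta_s\|G_s\|$ plus a term involving the input to the compressor, called the accumulator.

That proof splits $\Delta_t$ into a leakage part and a momentum–buffer part. The first is handled by exchanging a double sum. The second needs an orthogonal splitting lemma and a further lemma on the accumulator, and $\gamma=1$ is treated separately.

The splitting can be avoided. Summing the recursion gives

$$\Delta_t=\beta(\Delta_{t-1}+\eta_tG_t)+R_t,$$

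and summing the buffer inequality in the same way gives $\|R_t\|\le(1-\beta)\Gamma_t$. Hence $\|\Delta_t\|\le\Gamma_t$ by induction.

Theorem 3.1 contains the buffer, leakage and deviation bounds of [M] at full strength. Proposition 3.5 shortens and strengthens its accumulator theorem. Proposition 3.6 closes the factor $\sqrt2$ in its tightness statement, and §4 recovers its rate.

One limitation should be stated at the outset. **For the buffer inequality taken alone, we have no simpler proof than the three lines in [M], and we reproduce that argument.** Proposition 3.4 explains why there is little to remove. Our claim of greater simplicity concerns the three bounds together, and the accumulator theorem.

## 2 Setting

### 2.1 The recursion

Fix $\beta\in[0,1)$ and $\gamma\in[0,1]$. Let $K$ be a subset of a real normed space with

$$0\in K,\qquad \beta K\subseteq K .$$

Given vectors $G_t$ and step sizes $\eta_t>0$, put $g_t=\eta_tG_t$. Starting from $M_0=E_0=0$, consider any sequence satisfying

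$$B_t=\beta M_{t-1}+(1-\beta)g_t+\gamma E_{t-1},\qquad M_t\in\operatorname*{arg\,min}_{Z\in K}\|B_t-Z\|,\qquad E_t=B_t-M_t. \tag{1}$$

Ties may be broken arbitrarily. The parameters move by $X_{t+1}=X_t-M_t$.

The setting of [M] is the *cone case*: $K$ is a nonempty closed cone in $\mathbb R^{m\times n}$ with the Frobenius norm. Nearest points then exist. Truncated SVD and top-$k$ selection are examples. The two recursions of [M] are (1) with $\eta_t\equiv1$ and (1) with general $\eta_t$, and our $\beta$ is its $\beta_1$.

### 2.2 Notation

The gradient mass, leakage and deviation are

$$\Gamma_t=\sum_{s=1}^t\|g_s\|,\qquad S_t=\sum_{s=1}^tE_s,\qquad \Delta_t=\sum_{s=1}^t(g_s-M_s),$$

all zero at $t=0$. Thus $X_{t+1}=X_1-\sum_{s\le t}g_s+\Delta_t$, as in [M].

## 3 The buffer and deviation bounds

### 3.1 Main result

**Theorem 3.1 (Buffer, leakage and deviation).** *Every sequence (1) satisfies, for all $t\ge1$,*

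$$\|E_t\|\le(1-\beta)\|g_t\|+\gamma\|E_{t-1}\|,\qquad \|E_t\|\le(1-\beta)\sum_{j=0}^{t-1}\gamma^j\|g_{t-j}\|, \tag{2}$$

$$\gamma\|E_t\|+(1-\gamma)\|S_t\|\le(1-\beta)\Gamma_t, \tag{3}$$

$$\|\Delta_t\|\le\Gamma_t. \tag{4}$$

**Proof.** *Compare* (as in [M]). Since $\beta M_{t-1}\in K$ and $M_t$ is a nearest point,

$$\|E_t\|\le\|B_t-\beta M_{t-1}\|\le(1-\beta)\|g_t\|+\gamma\|E_{t-1}\|.$$

Iterating from $E_0=0$ completes (2).

*Sum.* By (2) and (1),

$$\|E_s\|-\gamma\|E_{s-1}\|\le(1-\beta)\|g_s\|,\qquad E_s-\gamma E_{s-1}=(g_s-M_s)-\beta(g_s-M_{s-1}).$$

Add each relation over $s=1,\dots,t$. The first becomes $\gamma\|E_t\|+(1-\gamma)\sum_{s\le t}\|E_s\|\le(1-\beta)\Gamma_t$, which implies (3). The second becomes

$$\gamma E_t+(1-\gamma)S_t=\Delta_t-\beta(\Delta_{t-1}+g_t). \tag{5}$$

*Induct.* We have $\Delta_0=0$. If $\|\Delta_{t-1}\|\le\Gamma_{t-1}$, then (5) and (3) give

$$\|\Delta_t\|\le\beta(\Gamma_{t-1}+\|g_t\|)+(1-\beta)\Gamma_t=\Gamma_t.\qquad\blacksquare$$

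**Corollary 3.2 (Bounded gradients).** *Suppose $\|G_t\|\le G$ for all $t$, and $\eta_{t-1}\le\rho\eta_t$ for $t\ge2$, with $\gamma\rho<1$. Then*

$$\|E_t\|\le(1-\beta)G\eta_t\,\frac{1-(\gamma\rho)^t}{1-\gamma\rho}.$$

**Proof.** Insert $\|g_{t-j}\|\le\rho^j\eta_tG$ in (2). $\blacksquare$

This gives both bounded-gradient buffer estimates of [M, §4.1], the first by taking $\eta_t\equiv1$ and $\rho=1$.

**Remark 3.3 (Where the saving comes from).** Since $\Delta_{t-1}+g_t=\Delta_t+M_t$, identity (5) is a rearrangement of the decomposition in [M, §5.3]:

$$(1-\beta)\Delta_t=\beta M_t+\gamma E_t+(1-\gamma)S_t. \tag{6}$$

Taking norms in (6) requires a bound on $M_t$, which is what the auxiliary lemmas of [M] supply. In (5), $M_t$ does not occur. With $\kappa=\sqrt{\beta^2+\gamma^2}$, the two routes compare as follows.

| | [M, §5.4 and appendix] | Theorem 3.1 |
|---|---|---|
| Buffer inequality | used | used |
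| Summed recursion | used | used |
| Unrolling and exchange of a double sum | used | not needed |
| Orthogonal splitting | used | not needed |
| Accumulator estimate | used | not needed |
| Separate argument at $\gamma=1$ | used | not needed |
| Bound on $\lVert\Delta_t\rVert$ | $\Gamma_t+\frac{\kappa}{1-\beta}\lVert B_t\rVert$ | $\Gamma_t$ |

### 3.2 Necessity of the comparison

Besides the triangle inequality, the proof of (2) uses only the comparison with $\beta M_{t-1}$. That comparison can be read back from the conclusion.

**Proposition 3.4 (Converse).** *Let $\mathcal C$ be any map from the space to itself. Run (1) with $M_t=\mathcal C(B_t)$, $\gamma=0$ and $\eta_t\equiv1$. If (2) holds at $t=2$ for all inputs, then*

$$\|B-\mathcal C(B)\|\le\|B-\beta\,\mathcal C(A)\|\qquad\text{for all }A,B. \tag{7}$$

*If this is so for every $\beta\in[0,1)$, then $\mathcal C$ is a nearest-point map onto its range $K$, and $\beta K\subseteq K$ for every such $\beta$.*

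**Proof.** Choose $(1-\beta)G_1=A$ and $(1-\beta)G_2=B-\beta\,\mathcal C(A)$. Then $B_1=A$ and $B_2=B$, and (2) at $t=2$ is (7). Letting $\beta\uparrow1$ gives the nearest-point property. Taking $B=\beta\,\mathcal C(A)$ in (7) gives $B=\mathcal C(B)\in K$. $\blacksquare$

So any proof of the buffer bound also establishes the comparison. This is not a formal lower bound on the length of a proof.

### 3.3 Behaviour as $\gamma\to1$

Theorem 3.1 needs no bound on $B_t$, but [M, §4.3] states one as a separate theorem, under the condition $\kappa<1$. It also has a shorter proof.

In the cone case, let $\alpha\in[0,1]$ satisfy $\operatorname{dist}(B,K)^2\le(1-\alpha)\|B\|^2$ for all $B$. The value $\alpha=0$ is always allowed. Top-$k$ on $\mathbb R^d$ allows $k/d$, and rank-$r$ truncation allows $r/\min\{m,n\}$.

**Proposition 3.5 (Accumulator).** *In the cone case, put*

$$\theta=\min\Big\{\max\{\beta,\gamma\},\ \sqrt{1-\alpha(1-\beta^2)}\Big\}.$$

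*Then $\|B_t\|\le(1-\beta)\sum_{j=0}^{t-1}\theta^j\|g_{t-j}\|$. If $\gamma=1$, then also $\|\Delta_t\|\le\sum_{j=0}^{t-1}\theta^{j+1}\|g_{t-j}\|$.*

**Proof.** As observed in [M], the function $\lambda\mapsto\|B_t-\lambda M_t\|^2$ on $[0,\infty)$ has a minimum at $1$, so $\langle M_t,E_t\rangle=0$. Hence $\|B_t\|^2=\|M_t\|^2+\|E_t\|^2$ and $\|M_t\|^2\ge\alpha\|B_t\|^2$. The quantity

$$\|\beta M_t+\gamma E_t\|^2=\beta^2\|M_t\|^2+\gamma^2\|E_t\|^2$$

is at most $\max\{\beta,\gamma\}^2\|B_t\|^2$ and at most $\|B_t\|^2-(1-\beta^2)\|M_t\|^2$. It is therefore at most $\theta^2\|B_t\|^2$.

Now iterate $\|B_{t+1}\|\le\theta\|B_t\|+(1-\beta)\|g_{t+1}\|$ from $B_1=(1-\beta)g_1$. When $\gamma=1$, (6) gives $(1-\beta)\|\Delta_t\|\le\theta\|B_t\|$. $\blacksquare$

Since $\theta\le\kappa$, this contains the accumulator theorem of [M]. For bounded $g_t$, the accumulator has a dimension-free bound for every $\gamma<1$. It also stays bounded at $\gamma=1$ whenever $\alpha>0$, a case left open in [M, §4.4], though our constant there depends on $\alpha$.

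### 3.4 Tightness

The following instance is the two-dimensional example of [M, §5.4] with its discarded coordinate repeated $d$ times.

**Proposition 3.6 (Optimal constants).** *Fix $\beta$, $\gamma$, the step sizes and a horizon $T\le\infty$. Let $h$ satisfy*

$$h\eta_t>\sum_{j=0}^{t-1}\gamma^j\eta_{t-j}\qquad\text{for all } t\le T.$$

*Run (1) with top-$1$ selection on Euclidean $\mathbb R^{d+1}$ and $G_t\equiv(h,1,\dots,1)/\sqrt{h^2+d}$. Put $c=\sqrt{d/(h^2+d)}$. Then, for $t\le T$,*

$$\|E_t\|=c(1-\beta)\sum_{j=0}^{t-1}\gamma^j\|g_{t-j}\|,\qquad \gamma\|E_t\|+(1-\gamma)\|S_t\|=c(1-\beta)\Gamma_t,\qquad \|\Delta_t\|\ge c\,\Gamma_t.$$

**Proof.** Suppose the first coordinate was selected at every step before $t$. In units of $(1-\beta)/\sqrt{h^2+d}$, the first coordinate of $B_t$ is at least $h\eta_t$, and each other coordinate equals $\sum_{j=0}^{t-1}\gamma^j\eta_{t-j}$. So the first is selected again, which gives the formula for $\|E_t\|$.

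All the $E_s$ point in one direction, and $\|E_s\|-\gamma\|E_{s-1}\|=c(1-\beta)\|g_s\|$. Summing gives the second formula. Finally, $\Delta_t$ agrees with $\sum_{s\le t}g_s$ in its last $d$ coordinates. $\blacksquare$

A suitable $h$ exists for every finite $T$. If $\eta_{t-1}\le\rho\eta_t$ and $\gamma\rho<1$, any $h>1/(1-\gamma\rho)$ works for $T=\infty$. Since $c\to1$ as $d\to\infty$, none of (2)–(4) can be improved by a dimension-free factor. Diagonal matrices give the same conclusion for rank-one truncation.

## 4 Consequences for error-feedback rates

We work in the cone case with measurable selections. Let $f$ be $L$-smooth and $\mu$-strongly convex, with minimiser $X^\star$ and minimum $f^\star$. Fix $X_1$. Assume that $G_t$ has conditional mean $\nabla f(X_t)$ given the past, and that $\mathbb E\|G_t\|^2\le G^2$. For $a>0$ and $T\ge2$, set

$$\eta_t=\frac8{\mu(a+t)},\qquad w_t=(a+t)^2,\qquad W_T=\sum_{t=1}^{T-1}w_t,\qquad \bar X_T=\frac1{W_T}\sum_{t=1}^{T-1}w_tX_t.$$

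**Theorem 4.1 (Rate).** *Under these assumptions,*

$$\mathbb Ef(\bar X_T)-f^\star\le\frac{\mu a^3}{8W_T}\|X_1-X^\star\|^2+\frac{4T(T+2a)}{\mu W_T}G^2+\frac{\mu+2L}{W_T}\sum_{t=1}^{T-1}w_t\,\mathbb E\|\Delta_{t-1}\|^2. \tag{8}$$

*The last term is at most $(\mu+2L)D$ whenever $\mathbb E\|\Delta_t\|^2\le D$ for all $t<T$. For all $\beta$, $\gamma$ and $a$, one may take*

$$D=\Big(\sum_{s=1}^{T-1}\eta_s\big(\mathbb E\|G_s\|^2\big)^{1/2}\Big)^2\le\frac{64G^2}{\mu^2}\log^2\Big(1+\frac Ta\Big). \tag{9}$$

The proof is in Appendix A. Inequality (8) is the argument of Stich et al. (2018), and we claim no novelty for it. The estimate (9) gives the $O(\log^2T)$ floor of [M] without its condition linking $a$ to $\beta$ and $\gamma$, and without almost surely bounded gradients. It gives a constant floor when the series in (9) converges.

**Remark 4.2 (No floor without decay).** Let $\gamma=1$ and $\alpha>0$, so that $\theta<1$. Take $a$ large enough that $\rho=1+1/a$ satisfies $\theta\rho<1$. Proposition 3.5 and Minkowski's inequality give

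$$\mathbb E\|\Delta_{t-1}\|^2\le C\eta_t^2,\qquad C=\Big(\frac{G\theta\rho}{1-\theta\rho}\Big)^2.$$

Under any bound of this form, the last term of (8) is at most $64(\mu+2L)CT/(\mu^2W_T)=O(T^{-2})$. So there is no floor at $\gamma=1$, as the simulations of [M] suggest.

**Remark 4.3 (What the logarithmic floor says).** Strong convexity and Jensen's inequality give, whatever the update rule,

$$\mathbb Ef(X_t)-f^\star\le\frac{\mathbb E\|\nabla f(X_t)\|^2}{2\mu}\le\frac{G^2}{2\mu}.$$

By convexity the same bound holds for $\bar X_T$. For $T\ge a/18$ we have $\log(1+T/a)\ge1/19$. Since $L\ge\mu$, the logarithmic floor from (9) is then at least $192G^2/(361\mu)>G^2/(2\mu)$. The floor in [M] is larger still.

At such horizons, both logarithmic rates therefore follow from the display above, and neither should be read as a convergence guarantee. No better bound holds for all cones: $K=\{0\}$ and $f(X)=\frac\mu2\|X\|^2$, with exact gradients and $G=\mu\|X_1\|$, give equality.

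## 5 Related work

Error feedback goes back to Seide et al. (2014). Stich et al. (2018) and Karimireddy et al. (2019) analysed it for contractive compressors through virtual iterates, following the perturbed-iterate framework of Mania et al. (2017). Wu et al. (2018) discount the stored error. Zheng et al. (2019) use a virtual iterate shifted by both the buffer and the momentum.

The recursion (1) comes from the UMTAM optimizer of Moayedikia and Troncoso (2025). The closest work is [M]. The comparison point $\beta M_{t-1}$, the quantity $\Gamma_t$, the decomposition (6), the orthogonality identities in §3.3 and the example behind §3.4 all appear there. Our main addition is the induction on (5), fed by the summed inequality (3).

Moayedikia (2026b) studies how decayed feedback affects statistical inference, for a recursion without momentum. We know of no proof of the bounds treated here other than those in [M].

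## 6 Conclusion

The buffer inequality, summed once, controls both the leakage and the deviation. The resulting bound $\|\Delta_t\|\le\Gamma_t$ is optimal, holds in any normed space, and involves neither $\beta$ nor $\gamma$. The buffer inequality itself keeps its original proof. A more informative dimension-free rate would need further assumptions on the compressor or on the gradients.

## Appendix A. Proofs

### Proof of Theorem 4.1

We follow Lemmas 3.1 and 3.3 of Stich et al. (2018). Put $Y_t=X_t-\Delta_{t-1}$, so that $Y_1=X_1$ and $Y_{t+1}=Y_t-\eta_tG_t$. Write $v_t=\nabla f(X_t)$ and $e_t=f(X_t)-f^\star$.

Strong convexity, the smoothness bound $\|v_t\|^2\le2Le_t$ and Young's inequality give

$$\begin{aligned}
2\langle v_t,X_t-X^\star\rangle&\ge2e_t+\mu\|X_t-X^\star\|^2,\\
2\langle v_t,\Delta_{t-1}\rangle&\le e_t+2L\|\Delta_{t-1}\|^2,\\
\|X_t-X^\star\|^2&\ge\tfrac12\|Y_t-X^\star\|^2-\|\Delta_{t-1}\|^2.
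\end{aligned}$$

Together they imply

$$2\langle v_t,Y_t-X^\star\rangle\ge e_t+\tfrac\mu2\|Y_t-X^\star\|^2-(\mu+2L)\|\Delta_{t-1}\|^2.$$

Let $y_t=\mathbb E\|Y_t-X^\star\|^2$. Since $Y_t$ is determined before $G_t$ is drawn, expanding the square yields

$$y_{t+1}\le\big(1-\tfrac{\mu\eta_t}2\big)y_t-\eta_t\mathbb Ee_t+\eta_t^2G^2+\eta_t(\mu+2L)\,\mathbb E\|\Delta_{t-1}\|^2.$$

Put $z=a+t>1$ and multiply by $w_t/\eta_t=\mu z^3/8$. Because $(1-4/z)z^3\le(z-1)^3$,

$$w_t\mathbb Ee_t\le\frac\mu8\big[(a+t-1)^3y_t-(a+t)^3y_{t+1}\big]+\frac{8(a+t)}\mu G^2+(\mu+2L)w_t\,\mathbb E\|\Delta_{t-1}\|^2.$$

Sum over $1\le t<T$. The brackets telescope to at most $a^3y_1$, and $\sum_{t<T}(a+t)\le T(T+2a)/2$. Dividing by $W_T$ and using convexity of $f$ proves (8).

For (9), apply Minkowski's inequality to (4):

$$\big(\mathbb E\|\Delta_t\|^2\big)^{1/2}\le\sum_{s\le t}\eta_s\big(\mathbb E\|G_s\|^2\big)^{1/2}\le\frac{8G}{\mu}\int_0^t\frac{du}{a+u}=\frac{8G}\mu\log\Big(1+\frac ta\Big).\qquad\blacksquare$$
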